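\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathsf E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}{\frac1{2\pi}\int_{-\pi}^{\pi}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{A short proof of the interpolation theorem for processes with
periodically correlated increments observed with noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Luz and Moklyachuk on estimating
$\int_0^{(N+1)T}a(t)\xi(t)dt$, where $\xi$ has periodically correlated
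increments and is observed outside $[0,(N+1)T]$ with uncorrelated,
periodically correlated noise. As in their work, the generated sequences have
spectral densities, and an estimate consists of a fixed initial term and a
linear functional of the increments on either side of the gap. The optimal
estimate and its error are both read off from one orthogonal decomposition.
The argument needs no minimality condition, so it applies to infinite
dimensional generated sequences, for which that condition cannot hold. Under
the condition it gives the original matrix formulas. For densities satisfying
the minimality condition we also derive equations that are sufficient for
being least favourable, and necessary if the class is strictly feasible.
\end{abstract}

\section*{Introduction}

This article concerns a process $\xi(t)$, $t\in\mathbb R$, whose $d$th
increments with step $\tau T$ are periodically correlated with period $T$. The
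model joins the stationary increments studied by Yaglom \cite{Yaglom55} with
the periodic correlation of Gladyshev \cite{Gladyshev}. One observes
$\zeta=\xi+\eta$ outside $[0,(N+1)T]$, where $\eta$ is a noise, and wants to
estimate
\[
 A_{NT}\xi=\int_0^{(N+1)T}a(t)\xi(t)dt .
\]

Kolmogorov \cite{Kolmogorov} solved the interpolation problem for one missing
value of a stationary sequence, and Yaglom \cite{Yaglom49} for finitely many.
Masani \cite{Masani} treated vector sequences. Salehi \cite{Salehi} approached
vector interpolation through Hellinger integrals, and Klotz \cite{Klotz}
applied this method to two correlated sequences. Frank and Klotz \cite{FK}
derived Yaglom's formulas from the duality between $L_2(W)$ and $L_2(W^{-1})$
for a matrix density $W$ with integrable inverse. Kasahara, Pourahmadi and
Inoue \cite{KPI} obtained the scalar formulas as limits of identities for
finite biorthogonal systems. All these papers deal with stationary sequences
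of finite dimension.

For sequences with stationary or periodically stationary increments, see Luz
and Moklyachuk \cite{LM16,LMbook} and Kozak and Moklyachuk \cite{KM}. The
problem stated above was studied by Luz and Moklyachuk in \cite{LM}. Their main
result, Theorem 2.1, gives the spectral characteristic and the error of the
optimal estimate. They apply it to minimax estimation in the sense of
Grenander \cite{Grenander}. Their proof takes a representation of the
functional from \cite{LM23} and expands it in a trigonometric basis. It then
finds the form of the characteristic from the orthogonality condition, obtains
a linear system from the membership condition, and refers to \cite{LMbook} for
the solvability of this system. Finally, two integrals of matrix products have
to be reduced to the error formula.

In this article we identify each random variable in the span of the increments
with its cross-spectral density. The variables orthogonal to the observed
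increments are then just polynomials of degree at most $N+\tau d$, and we
project onto these. There is no membership condition to check, the linear
system is solvable because the projection exists, and the error formula is the
theorem of Pythagoras. The representation of the functional is a division of
polynomials. Only elementary Hilbert space theory and the uniqueness of Fourier
coefficients are used.

The identification itself is classical. Our Lemma \ref{lem:J} is an operator
version, for densities, of the Hellinger space isomorphism of
\cite{Salehi,Klotz} and of \cite[Lemma 3.1]{FK}. The treatment of the noise is
Wiener's two-sided filter \cite{Wiener}. Our contribution is to reduce the whole
theorem, with increments, noise and infinitely many components, to the
decomposition \eqref{split}. Neither the exactness theorem of \cite{FK} nor the
limit passage of \cite{KPI} is needed.

Two points in the statement of \cite[Theorem 2.1]{LM} need care. First, its
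minimality condition can hold only in finite dimension. We therefore prove the
theorem without this condition and recover the matrix formulas when it holds.
Second, ``optimal'' refers to the class of estimates defined in \cite{LM},
which does not use differences taken across the gap. We prove the theorem for
that class. Such differences can lower the error, and Corollary \ref{cor:wide}
shows that the same proof covers them.

Section \ref{sec:prelim} introduces the generated sequences and the space of
cross-spectral densities. The interpolation theorem is proved in Section
\ref{sec:main}. Section \ref{sec:minimax} applies it to the minimax problem.

\section{Preliminary results}\label{sec:prelim}

\subsection{Periodically correlated increments and generated sequences}

Fix $T>0$ and integers $d,\tau\ge1$, $N\ge0$. All processes are measurable,
with locally square integrable paths. For a process $\theta$ put
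\[
 \theta^{(d)}(t)=\sum_{l=0}^d(-1)^l\binom dl\theta(t-l\tau T).
\]

\begin{defn}
A centred process $\theta$ with $\int_0^T\E|\theta(t)|^2dt<\infty$ is
periodically correlated if $\E\theta(t)\overline{\theta(s)}$ is unchanged when
$T$ is added to both $t$ and $s$.
\end{defn}

We assume that $\xi^{(d)}$ and $\eta$ are periodically correlated and mutually
uncorrelated. Let $\{e_k\}$ be an orthonormal basis of $L_2[0,T)$, or of a
closed subspace containing all the functions $\xi(\cdot+jT)$ and
$\eta(\cdot+jT)$. The coordinate space $E$ is $\ell_2$ or $\mathbb C^q$, with
$\langle x,y\rangle=\sum_kx_k\bar y_k$. Define vectors
$\vec\theta_j,\vec a_j\in E$ by
\[
 \theta_{kj}=\int_0^T\theta(u+jT)\overline{e_k(u)}du,\qquad
 a_{kj}=\int_0^Ta(u+jT)e_k(u)du,
\]
where $a\in L_2[0,(N+1)T]$ is extended by zero. For the trigonometric basis
these are the vectors of \cite{LM}, and $a\in L_2$ is equivalent to the
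conditions imposed there on the coefficients.

Write
\[
 z=e^{i\lambda},\qquad \delta=(1-z^\tau)^d,\qquad
 \chi=\frac{\bar\delta}{(i\lambda)^d},\qquad
 (\phi,\psi)=\av\langle\phi(\lambda),\psi(\lambda)\rangle d\lambda .
\]
As in \cite{LM}, the generated sequences are assumed to have spectral densities
$f$ and $g$:
\[
 \E\,\vec\xi^{(d)}_l(\vec\xi^{(d)}_j)^*=\av z^{l-j}|\chi|^2f\,d\lambda,\qquad
 \E\,\vec\eta_l(\vec\eta_j)^*=\av z^{l-j}g\,d\lambda .
\]
We put $p=f+\lambda^{2d}g$ and
\[
 F=|\chi|^2f^\top,\qquad G=g^\top,\qquad W=F+|\delta|^2G=|\chi|^2p^\top .
\]
The operators $F,G,W$ are nonnegative and have integrable traces.

A \emph{polynomial} is a finite sum $X=\sum_{j\in\mathbb Z}x_jz^j$ with
$x_j\in E$. Let $\cP_n$ consist of the polynomials with exponents in
$\{0,\dots,n\}$. We write
\[
 \theta[X]=\sum_jx_j^\top\vec\theta_j,\qquad
 A=\sum_{j=0}^N\vec a_jz^j,\qquad Y[X]=\zeta^{(d)}[X].
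\]
Parseval's identity gives $A_{NT}\xi=\xi[A]$, and the definition of the
increment gives $\theta^{(d)}[X]=\theta[\bar\delta X]$. Thus
$Y[X]=\xi^{(d)}[X]+\eta[\bar\delta X]$, and
\begin{equation}\label{cov}
 \E\,Y[X']\overline{Y[X]}=(WX',X),\qquad
 \E\,\eta[A]\overline{Y[X]}=(\delta GA,X).
\end{equation}

\subsection{The space of cross-spectral densities}

Let $\cH\subset L_2(\Omega)$ be the closed span of all the variables $Y[X]$.
Put $S=W^{1/2}$. The square integrable $E$-valued functions $u$ with
$u(\lambda)\perp\ker S(\lambda)$ a.e.\ form a Hilbert space on which
$u\mapsto Su$ is injective. Let $\cK$ be the image of this map, and write
$u=S^{-1}\phi$ when $\phi=Su$. Then $\cK$ is a Hilbert space with the inner
product
\[
 (\phi,\psi)_*=(S^{-1}\phi,S^{-1}\psi).
\]
Its elements are integrable by the Cauchy--Schwarz inequality, so they are
determined by their Fourier coefficients.

\begin{lemma}\label{lem:J}
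There is a unitary map $J:\cK\to\cH$ such that, for all polynomials $X$ and all
$\phi\in\cK$, we have $J(WX)=Y[X]$ and
\begin{equation}\label{dual}
 \E\,J\phi\,\overline{Y[X]}=(\phi,WX)_*=(\phi,X).
\end{equation}
\end{lemma}

\begin{proof}
We have $WX=S(SX)\in\cK$ and $(\phi,WX)_*=(S^{-1}\phi,SX)=(\phi,X)$. Hence only
$\phi=0$ is orthogonal to all the functions $WX$, and these are dense in $\cK$.
Taking $\phi=WX'$ and comparing with \eqref{cov}, we see that $WX\mapsto Y[X]$
is an isometry. Let $J$ be its continuous extension.
\end{proof}

For a function $H$ with $(WH,H)<\infty$ we put $Y[H]=J(WH)$. This is the
stochastic integral $\int(\chi H)^\top d\vec Z_{\xi^{(d)}+\eta^{(d)}}$ of
\cite{LM}, which is defined by the same isometric extension. Accordingly, the
\emph{spectral characteristic} of $J\phi$ is $\chi W^{-1}\phi$. If $W(\lambda)$
is invertible a.e., this is an ordinary function. In general, $W^{-1}\phi$
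denotes the element corresponding to $\phi$ in the completion of the
polynomials under the seminorm $(WX,X)^{1/2}$.

\section{Interpolation by projection onto the gap}\label{sec:main}

We first separate from $\xi[A]$ a part that is observed.

\begin{lemma}\label{lem:div}
We have $A=\bar\delta B-V$, where $B=\sum_{j=0}^N\vec b_jz^j$,
$V=\sum_{j=-\tau d}^{-1}\vec v_jz^j$ and
\[
 \vec b_j=\sum_{k\ge0}\binom{k+d-1}{k}\vec a_{j+\tau k},\qquad
 \vec v_j=\sum_{\substack{0\le l\le d\\ 0\le j+\tau l\le N}}
 (-1)^l\binom dl\vec b_{j+\tau l}.
\]
\end{lemma}

\begin{proof}
Expand $A(1-z^{-\tau})^{-d}$ formally in decreasing powers of $z$. The terms
with nonnegative exponents make up $B$. So $A-\bar\delta B$ is $\bar\delta$
times the remaining terms, and has only negative exponents. Therefore
$V=\bar\delta B-A$ is the part of $\bar\delta B$ with negative exponents.
\end{proof}

Since $\xi[A]=\zeta[A]-\eta[A]$, the lemma gives
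\[
 A_{NT}\xi=\Xi-\zeta[V],\qquad \Xi=Y[B]-\eta[A]\in L_2(\Omega).
\]
The term $\zeta[V]$, denoted by $V_{NT}\zeta$ in \cite{LM}, is an integral of
the observations over $[-\tau Td,0)$.

Put $M=N+\tau d$. The increment $\vec\zeta^{(d)}_j$ lies wholly on one side of
the gap exactly when $j\notin\{0,\dots,M\}$. Let $\cO$ be the set of
polynomials with no exponents in $\{0,\dots,M\}$, and let $\cH_{\rm obs}$ be the
closure of $\{Y[X]:X\in\cO\}$. The \textbf{interpolation problem} of \cite{LM}
is to minimize the mean square error among the estimates
\begin{equation}\label{class}
 \widehat A_{NT}\xi=\widehat\Xi-\zeta[V],\qquad \widehat\Xi\in\cH_{\rm obs}.
\end{equation}
The error equals $\E|\Xi-\widehat\Xi|^2$, so the unique optimal $\widehat\Xi$
is the component of $\Xi$ in $\cH_{\rm obs}$. We find it by removing the other
components.

\medskip\noindent\emph{The noise.}
Write $\eta[A]=J\psi+\varepsilon$ with $\psi\in\cK$ and $\varepsilon\perp\cH$.
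By \eqref{cov} and \eqref{dual}, $(\psi,X)=(\delta GA,X)$ for every polynomial
$X$. Hence $\psi=\delta GA$. In particular $\delta GA\in\cK$, and
\[
 \E|\varepsilon|^2=(GA,A)-\|\delta GA\|_*^2 .
\]

\medskip\noindent\emph{The gap.}
By \eqref{dual}, $J\phi\perp\cH_{\rm obs}$ if and only if the Fourier
coefficients of $\phi$ vanish outside $\{0,\dots,M\}$. Thus
\begin{equation}\label{gap}
 \cH\ominus\cH_{\rm obs}=J\cC,\qquad \cC=\cP_M\cap\cK ,
\end{equation}
and so $\cC$ is closed in $\cK$.

\medskip\noindent\emph{The decomposition.}
Let $C$ be the orthogonal projection of $WB-\delta GA$ onto $\cC$ in $\cK$. By
\eqref{dual}, it is the unique element of $\cC$ with
\begin{equation}\label{normal}
 (C,X)_*=(B,X)-(\delta GA,X)_*\qquad\text{for all }X\in\cC .
\end{equation}
Since $\Xi=J(WB-\delta GA)-\varepsilon$, we have
\begin{equation}\label{split}
 \Xi=\underbrace{J(WB-\delta GA-C)}_{\in\,\cH_{\rm obs}}
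 \;+\underbrace{JC}_{\in\,\cH\ominus\cH_{\rm obs}}
 -\;\underbrace{\varepsilon}_{\perp\,\cH}.
\end{equation}
The first term is the optimal $\widehat\Xi$, and the other two form the error.
Consequently the spectral characteristic and the mean square error are
\begin{align}
 h&=\chi\bigl(B-W^{-1}(\delta GA+C)\bigr),\label{char}\\
 \Delta(f,g)&=\|C\|_*^2+(GA,A)-\|\delta GA\|_*^2 .\label{error}
\end{align}
This solves the problem. It remains to write the answer in the notation of
\cite{LM}.

\medskip\noindent\emph{Matrix form.}
Suppose that $W(\lambda)$ is invertible a.e.\ and that the \emph{minimality
condition} holds:
\begin{equation}\label{min}
 \int_{-\pi}^\pi\Tr W^{-1}d\lambda
 =\int_{-\pi}^\pi\Tr\Bigl[\frac{\lambda^{2d}}{|1-e^{i\lambda\tau}|^{2d}}
 (f+\lambda^{2d}g)^{-1}\Bigr]d\lambda<\infty .
\end{equation}
Then $\|S^{-1}(\lambda)\|$ is square integrable. So $\cC=\cP_M$, and for
$\phi\in\cK$ the function $W^{-1}\phi$ is integrable and
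$(\phi,X)_*=(W^{-1}\phi,X)$.

Let $\mathbf P,\mathbf T,\mathbf Q$ be the block matrices with $(l,j)$ entry
$\av z^{j-l}\sigma\,d\lambda$, where $\sigma$ is, respectively,
\[
 W^{-1}=\frac{(p^{-1})^\top}{|\chi|^{2}},\qquad
 W^{-1}G=\frac{(gp^{-1})^\top}{|\chi|^{2}},\qquad
 GW^{-1}F=(fp^{-1}g)^\top .
\]
The indices run over $0,\dots,M$ for $\mathbf P$ and $\mathbf T$, and over
$0,\dots,N$ for $\mathbf Q$. The third symbol equals $G-|\delta|^2GW^{-1}G$,
which lies between $0$ and $G$ because $|\delta|^2G\le W$. Let $\mathbf a$ be
the coefficient vector of $A\in\cP_N$, and let
$\mathbf a^\tau,\mathbf b,\mathbf c$ be those of $\delta A,B,C\in\cP_M$. In
$\mathbf T\mathbf a^\tau$ we sum over $j$ under the integral sign. This uses
only the integrability of $W^{-1}\delta GA$, and agrees with the usual product
whenever the entries of $\mathbf T$ exist.

Now \eqref{normal} reads
$\mathbf P\mathbf c=\mathbf b-\mathbf T\mathbf a^\tau$, and \eqref{error} reads
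$\Delta=\langle\mathbf P\mathbf c,\mathbf c\rangle
+\langle\mathbf Q\mathbf a,\mathbf a\rangle$. The bounded nonnegative operator
$\mathbf P$ is bounded below, and hence invertible: for $X\in\cP_M$ with
coefficient vector $\mathbf x$,
\[
 \|\mathbf x\|^4=(X,WX)_*^2\le\|X\|_*^2\,(WX,X)
 \le\langle\mathbf P\mathbf x,\mathbf x\rangle\,
 (M+1)\|\mathbf x\|^2\av\Tr W\,d\lambda .
\]
We have proved the following theorem. Part (ii) is \cite[Theorem 2.1]{LM}.

\begin{thm}\label{thm:main}
Let $\xi^{(d)}$ and $\eta$ be uncorrelated periodically correlated processes
whose generated sequences have spectral densities $f$ and $g$, and let
$a\in L_2[0,(N+1)T]$.

\emph{(i)} Equation \eqref{normal} has a unique solution $C\in\cC$. The optimal
estimate of $A_{NT}\xi$ in the class \eqref{class} is
$J(WB-\delta GA-C)-\zeta[V]$. Its spectral characteristic is \eqref{char} and
its mean square error is \eqref{error}.

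\emph{(ii)} If \eqref{min} holds, then $\mathbf P$ is invertible, the
coefficients of $C$ are
$\mathbf c=\mathbf P^{-1}(\mathbf b-\mathbf T\mathbf a^\tau)$, and
\begin{gather*}
 h^\top=B^\top\frac{(1-e^{-i\lambda\tau})^d}{(i\lambda)^d}
 -\bigl((\delta A)^\top g+C^\top\bigr)
 \frac{(-i\lambda)^d}{(1-e^{i\lambda\tau})^d}(f+\lambda^{2d}g)^{-1},\\
 \Delta(f,g)=\bigl\langle\mathbf b-\mathbf T\mathbf a^\tau,\,
 \mathbf P^{-1}(\mathbf b-\mathbf T\mathbf a^\tau)\bigr\rangle
 +\langle\mathbf Q\mathbf a,\mathbf a\rangle .
\end{gather*}
\end{thm}

In \cite{LM} the vector $\mathbf b$ is written
$[D^\tau_N\mathbf a_N]_{+\tau d}$, and our indexing of $\mathbf P$ follows the
linear system displayed there. Note that $\Tr W^{-1}\ge\dim E/\|W\|$, so
\eqref{min} forces $\dim E<\infty$. For $E=\ell_2$ one has to use part (i),
which states the same formulas with forms in place of matrices.

The error is also given in \cite{LM} as a sum of two integrals. For a
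polynomial $H$ put $R=B-H$ and $K=A-\bar\delta R$. Then
$\Xi-Y[H]=\xi^{(d)}[R]-\eta[K]$, so $\E|\Xi-Y[H]|^2$ equals
\begin{equation}\label{risk}
 \Delta(H;f,g):=(FR,R)+(GK,K).
\end{equation}
Since $F\le W$ and $|\delta|^2G\le W$, the equality extends by continuity to
all $H$ with $(WH,H)<\infty$. Under \eqref{min}, the optimal $H=h/\chi$ has
\begin{equation}\label{RK}
 R=W^{-1}(\delta GA+C),\qquad K=W^{-1}(FA-\bar\delta C),
\end{equation}
and \eqref{risk} becomes that sum of two integrals.

\begin{cor}
Let $C_1$ and $C_2$ be the projections of $WB$ and $\delta GA$ onto $\cC$. Then
$h=h^1-h^2$, where $h^1=\chi(B-W^{-1}C_1)$ and
$h^2=\chi W^{-1}(\delta GA-C_2)$ are the characteristics of the best
approximations of $Y[B]$ and $\eta[A]$ in $\cH_{\rm obs}$.
\end{cor}

\begin{proof}
Decompose $Y[B]$ and $\eta[A]$ separately as in \eqref{split}.
\end{proof}

The class \eqref{class} can be enlarged. Consider every estimate $\zeta[K]$ in
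which the polynomial $K$ has no exponents in $\{0,\dots,N\}$ and $A-K$ is
divisible by $\bar\delta$. The first condition says that only observations are
used. The second says that the error involves $\xi$ only through its
increments.

\begin{cor}\label{cor:wide}
For these estimates and their mean square limits, Theorem \ref{thm:main}(i)
holds with $\cC$ replaced by $(\delta\cP_N)\cap\cK$.
\end{cor}

\begin{proof}
Write $A-K=\bar\delta(B-H)$. Then $K=\bar\delta H-V$ and
$\zeta[K]=Y[H]-\zeta[V]$. The condition on the exponents of $K$ becomes
$(H,\delta X)=0$ for all $X\in\cP_N$, that is,
$H\in\cO+(\cP_M\ominus\delta\cP_N)$, with the complement taken for
$(\cdot,\cdot)$. The subspace $\delta\cP_N$ is closed in $\cP_M$, being the
kernel of the remainder on division by $\delta$. By \eqref{dual}, $J\phi$ is
therefore orthogonal to all these $Y[H]$ exactly when $\phi\in\delta\cP_N$.
This replaces \eqref{gap}, and the rest of the proof is unchanged.
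\end{proof}

The two classes give different answers even under \eqref{min}. Take
$T=d=\tau=1$, $N=0$, $a=1$, $\eta=0$ and $\xi(t)=s_{\lfloor t\rfloor}$, where
$s_j$ is a random walk with centred steps of variance one. Then $E=\mathbb C$
and $W=B=1$. Theorem \ref{thm:main} gives $C=1$ and the estimate $s_{-1}$, with
error $1$. Corollary \ref{cor:wide} gives $C=(1-z)/2$ and the estimate
$(s_{-1}+s_1)/2$, with error $1/2$. For scalar nonstationary series without
noise, interpolators of the second kind are well known; see Pe\~na and Maravall
\cite{PM}.

\section{Minimax-robust interpolation}\label{sec:minimax}

Suppose now that $(f,g)$ is only known to lie in a class $\cD$. We keep the
estimates \eqref{class}. As in \cite{LM}, we consider pairs $(f^0,g^0)$ that
satisfy \eqref{min}, so in this section $E$ is finite dimensional. A superscript
$0$ marks the objects built from such a pair. In particular, $H^0=h^0/\chi$ and
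$\Delta^0=\Delta(f^0,g^0)$, and $R^0,K^0$ are given by \eqref{RK}.

\begin{defn}
A pair in $\cD$ is least favourable if it maximizes $\Delta(f,g)$ over $\cD$.
\end{defn}

\begin{defn}
Let $H_\cD$ be the set of functions $H$ such that $(WH,H)<\infty$ and
$Y[H]\in\cH_{\rm obs}$ for every pair in $\cD$. A characteristic $\chi H$ is
minimax-robust if $H$ minimizes $\sup_\cD\Delta(H;f,g)$ over $H_\cD$.
\end{defn}

The next lemma is an instance of the saddle point principle of Verd\'u and Poor
\cite{VP}.

\begin{lemma}\label{lem:saddle}
Let $\cD$ be convex and let $(f^0,g^0)\in\cD$ satisfy \eqref{min}. This pair is
least favourable if and only if
\begin{equation}\label{saddle}
 \Delta(H^0;f,g)\le\Delta^0\qquad\text{for all }(f,g)\in\cD .
\end{equation}
In that case $h^0$ is minimax-robust.
\end{lemma}

\begin{proof}
Assume \eqref{saddle} and fix $(f,g)\in\cD$. By \eqref{risk},
$(WH^0,H^0)<\infty$. Equation \eqref{normal} for $(f^0,g^0)$ says that
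$(H^0,X)=0$ for all $X\in\cP_M$. In the space $\cK$ of the pair $(f,g)$ we thus
have $(WH^0,X)_*=(H^0,X)=0$ for $X\in\cC$. By \eqref{gap}, $H^0\in H_\cD$. Hence
\[
 \Delta(f,g)\le\Delta(H^0;f,g)\le\Delta^0\le\Delta(H;f^0,g^0),
 \qquad H\in H_\cD ,
\]
so the pair is least favourable and $h^0$ is minimax-robust.

Conversely, let the pair be least favourable, and let $(f,g)\in\cD$ and
$0<t<1$. The mixture of the two pairs lies in $\cD$, so some $H_t\in\cO$
satisfies
\[
 (1-t)\Delta(H_t;f^0,g^0)+t\Delta(H_t;f,g)\le\Delta^0+t^2 .
\]
By orthogonality, $\Delta(H_t;f^0,g^0)=\Delta^0+\rho_t$, where
$\rho_t=(W^0(H_t-H^0),H_t-H^0)$. It follows that
$\Delta(H_t;f,g)\le\Delta^0+t$ and that $\rho_t\to0$ as $t\to0$. Since $W^0$ is
invertible, $H_t\to H^0$ a.e.\ along a sequence $t\to0$. Fatou's lemma gives
\eqref{saddle}.
\end{proof}

\subsection{Least favourable densities under moment and band constraints}

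The four classes $\cD^k=\cD^k_{f0}\times\cD^{Uk}_{Vg}$ of \cite{LM} all have the
form
\[
 \av\Phi F\,d\lambda=m_1,\qquad \av\Psi G\,d\lambda=m_2,\qquad
 \Psi G_1\le\Psi G\le\Psi G_2 .
\]
Here $m_1,m_2$ are given, $G_1,G_2$ are the transposes of two given densities,
and $\Phi,\Psi$ are linear maps on Hermitian matrices. For $k=1,2,3$ both maps
are, respectively, the identity, the trace and the diagonal part. For $k=4$
they are $\Tr(B_1^\top\,\cdot\,)$ and $\Tr(B_2^\top\,\cdot\,)$, with $B_1,B_2$
positive definite. Adjoints are taken for the trace inner product. We call the
class \emph{strictly feasible} if it contains a pair for which $F$, $G$,
$\Psi(G-G_1)$ and $\Psi(G_2-G)$ are positive definite a.e.

Consider, for almost all $\lambda$, the equations
\begin{equation}\label{KKT}
 R^0(R^0)^*+\Theta_1=\Phi^*\alpha,\qquad
 K^0(K^0)^*+\Theta_2=\Psi^*(\beta+\gamma_1+\gamma_2).
\end{equation}
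The multipliers $\alpha$ and $\beta$ are constants in the ranges of $\Phi$ and
$\Psi$. The multipliers $\gamma_i(\lambda)$, in the range of $\Psi$, and the
matrices $\Theta_i(\lambda)$ are required to satisfy
\begin{equation}\label{slack}
 \begin{gathered}
 \gamma_1\le0\le\gamma_2,\qquad \Tr[\gamma_i\Psi(G^0-G_i)]=0\quad(i=1,2),\\
 \Theta_1,\Theta_2\ge0,\qquad \Tr[\Theta_1F^0]=\Tr[\Theta_2G^0]=0 .
 \end{gathered}
\end{equation}

\begin{thm}\label{thm:minimax}
Let $(f^0,g^0)\in\cD^k$ satisfy \eqref{min}. If there are multipliers for which
\eqref{KKT} and \eqref{slack} hold, then the pair is least favourable and $h^0$
is minimax-robust. Conversely, if the pair is least favourable and $\cD^k$ is
strictly feasible, then such multipliers exist.
\end{thm}

\begin{proof}
For any pair in $\cD^k$, relations \eqref{KKT} and \eqref{slack} give
\begin{align*}
 \langle(F-F^0)R^0,R^0\rangle&\le\Tr[\alpha\Phi(F-F^0)],\\
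 \langle(G-G^0)K^0,K^0\rangle&\le\Tr[\beta\Psi(G-G^0)] .
\end{align*}
The right sides have integral zero. This proves \eqref{saddle}, and Lemma
\ref{lem:saddle} applies.

For the converse, let $\Sigma(\lambda)$ be the convex set of pairs of
nonnegative matrices obeying the band constraint at $\lambda$. Let $\omega(m')$
be the supremum of $\Delta(H^0;f,g)$ over the class with $m=(m_1,m_2)$ replaced
by $m'$. This function is concave, and $\omega(m)=\Delta^0$ by Lemma
\ref{lem:saddle}. The class is nonempty for all $m'$ near $m$: add small constant
matrices to a strictly feasible pair on a set of positive measure where its
inequalities hold uniformly. Hence $\omega$ never equals $+\infty$ and has a
supergradient $(\alpha,\beta)$ at $m$. This means that $(F^0,G^0)$ maximizes the
integral of
\[
 \ell_\lambda(F,G)=\Tr\bigl[(R^0(R^0)^*-\Phi^*\alpha)F\bigr]
 +\Tr\bigl[(K^0(K^0)^*-\Psi^*\beta)G\bigr]
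\]
over all integrable pairs with values in $\Sigma(\lambda)$.

A fixed pair of matrices can therefore lie in $\Sigma(\lambda)$ and give a
larger value of $\ell_\lambda$ only on a null set; otherwise we could substitute
it there. Since $\Sigma(\lambda)$ has interior points, the pairs with rational
real and imaginary parts are dense in it. So $(F^0,G^0)$ maximizes
$\ell_\lambda$ on $\Sigma(\lambda)$ for almost all $\lambda$. At an optimum of a
finite dimensional convex problem with a strictly feasible point, the
Kuhn--Tucker conditions hold \cite[Section 5.9]{BV}. Here they are \eqref{KKT}
and \eqref{slack}.
\end{proof}

The equations of \cite[Theorem 3.1]{LM} are the case $\Theta_1=\Theta_2=0$ of
\eqref{KKT}, multiplied on both sides by $W^0$, with $\alpha$ and $\beta$
written as squares, or as rank one matrices when $k=1$. In this comparison their
factor $f^0+\lambda^{2d}g^0$ is to be transposed, and their conditions on
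$\gamma_i$ are read as \eqref{slack}. Those equations are thus sufficient. We
claim necessity only for \eqref{KKT}, where the terms $\Theta_i$ account for the
constraints $f,g\ge0$. We do not assert that a least favourable pair satisfying
\eqref{min} exists.

\section{Conclusions}

After one division of polynomials, the unknown part of the functional splits
into three orthogonal terms: the optimal estimate, the loss caused by the gap,
and the part of the noise that no increments reveal. This proves the
interpolation theorem of \cite{LM} and explains the two summands of its error
formula. The proof requires the spectral densities to exist, but not to be
invertible. Changing one subspace gives the optimal estimate when differences
across the gap are allowed. Under the minimality condition, the same
description of the gap shows that the optimal estimate for a least favourable
pair in a convex class is minimax-robust.

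\begin{thebibliography}{99}

\bibitem{BV} S. Boyd and L. Vandenberghe, \emph{Convex Optimization}, Cambridge
University Press, 2004.

\bibitem{FK} M. Frank and L. Klotz, A duality method in prediction theory of
multivariate stationary sequences, \emph{Math. Nachr.} 244 (2002), 64--77;
arXiv:math/0106056.

\bibitem{Gladyshev} E. G. Gladyshev, Periodically and almost-periodically
correlated random processes with a continuous time parameter, \emph{Theory
Probab. Appl.} 8 (1963), 173--177.

\bibitem{Grenander} U. Grenander, A prediction problem in game theory,
\emph{Ark. Mat.} 3 (1957), 371--379.

\bibitem{KPI} Y. Kasahara, M. Pourahmadi and A. Inoue, Applications of a
finite-dimensional duality principle to some prediction problems,
arXiv:0708.3895, 2007.

\bibitem{Klotz} L. Klotz, An interpolation problem for multivariate stationary
sequences, \emph{Kybernetika} 36 (2000), 321--327.

\bibitem{Kolmogorov} A. N. Kolmogorov, Stationary sequences in Hilbert space,
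\emph{Bull. Math. Univ. Moscow} 2, no. 6 (1941).

\bibitem{KM} P. S. Kozak and M. P. Moklyachuk, Estimates of functionals
constructed from random sequences with periodically stationary increments,
\emph{Theory Probab. Math. Statist.} 97 (2018), 85--98.

\bibitem{LM16} M. Luz and M. Moklyachuk, Minimax interpolation of sequences with
stationary increments and cointegrated sequences, \emph{Mod. Stoch. Theory
Appl.} 3 (2016); arXiv:1604.01603.

\bibitem{LMbook} M. Luz and M. Moklyachuk, \emph{Estimation of Stochastic
Processes with Stationary Increments and Cointegrated Sequences}, ISTE and
Wiley, 2019.

\bibitem{LM23} M. Luz and M. Moklyachuk, Estimation problem for continuous time
stochastic processes with periodically correlated increments,
arXiv:2304.12220, 2023.

\bibitem{LM} M. Luz and M. Moklyachuk, Minimax interpolation of continuous time
stochastic processes with periodically correlated increments observed with
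noise, arXiv:2307.02676, 2023.

\bibitem{Masani} P. Masani, The prediction theory of multivariate stochastic
processes, III, \emph{Acta Math.} 104 (1960), 141--162.

\bibitem{PM} D. Pe\~na and A. Maravall, Interpolation, outliers and inverse
autocorrelations, \emph{Comm. Statist. Theory Methods} 20 (1991), 3175--3186.

\bibitem{Salehi} H. Salehi, Application of the Hellinger integrals to
$q$-variate stationary stochastic processes, \emph{Ark. Mat.} 7 (1968),
305--311.

\bibitem{VP} S. Verd\'u and H. V. Poor, On minimax robustness: a general
approach and applications, \emph{IEEE Trans. Inform. Theory} 30 (1984),
328--340.

\bibitem{Wiener} N. Wiener, \emph{Extrapolation, Interpolation, and Smoothing of
Stationary Time Series}, MIT Press and Wiley, 1949.

\bibitem{Yaglom49} A. M. Yaglom, On problems about the linear interpolation of
stationary random sequences and processes, \emph{Uspekhi Mat. Nauk} 4, no. 4
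(1949), 173--178.

\bibitem{Yaglom55} A. M. Yaglom, Correlation theory of processes with random
stationary $n$th increments, \emph{Mat. Sb.} 37 (1955), 141--196.

\end{thebibliography}

\end{document}
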